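\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\md}{\mathrm{mod}}
\newcommand{\hmd}{\widehat{\mathrm{mod}}}

\title{\bf A Short Proof of Consistency for Model-based Depth of Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Xu, Yang and Wu defined a depth for functional data through a weighted
reproducing kernel Hilbert space norm. Their main theorem says that the plug-in
estimate of this norm converges uniformly at a polynomial rate, and that the
estimated depth is consistent. We give a short proof that uses no perturbation
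bound for eigenfunctions and no auxiliary truncation level. The estimation
error is treated as a single operator, whose matrix is dominated entry by entry
by a multiple of the matrix of the covariance error. Weyl's inequality and
Parseval's identity are the only spectral tools. The argument also gives almost
sure convergence, covers the data-driven cutoff used in practice, and removes a
sub-Gaussian assumption from a companion result.
\end{abstract}

\section{Introduction}

A statistical depth orders observations from the center of a distribution
outward. For multivariate data, the Mahalanobis norm provides such an order.
Its analogue for functional data is the norm of the reproducing kernel Hilbert
space (RKHS) of the covariance, which is typically infinite on sample paths.
\citet{zhao} made it finite by damping its terms with summable weights, and
based a depth on the result. Their main result (Theorem~1 of the arXiv version,
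to which all our references point) is the consistency of this construction when
the covariance is estimated.

The only earlier proof known to us is the original one, which works one
principal component at a time. It imports a perturbation bound for each
eigenfunction, and converts it into bounds for the squared scores and then for
the standardized scores. It next introduces a second truncation level, splits
the error into three blocks that are estimated differently, and optimizes the
new level.

In this paper, we replace these steps by one inequality between real numbers,
Equation~\eqref{eq:scalar}. The resulting proof has three features:
\begin{enumerate}
\item No estimated eigenfunction or score is ever shown to be close to its
population counterpart.
\item The series is cut only where the estimator cuts it, so there is no
parameter to optimize.
\item It covers the same thresholds as the original argument, with an error
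bound at least as good. It also covers observations of infinite norm and the
cutoff computed from the estimated eigenvalues.
\end{enumerate}

\subsection{Related work on functional norms and operator perturbation}

Functional versions of the Mahalanobis distance have been obtained by
truncation \citep{galeano}, by spectral weighting \citep{ghiglietti}, and by
Tikhonov regularization \citep{berrendero,zozoulenko}. The last two papers
prove consistency for a fixed regularization parameter. There the quadratic
form is bounded on $\mathbb L^2$, whereas here it may be unbounded and the
cutoff grows with the sample size.

The device we use is classical. Expanding a difference of two operators in both
of their eigenbases goes back at least to \citet{hoffman}. It is the standard
way to see that a Lipschitz function of a self-adjoint operator is Lipschitz in
the Hilbert--Schmidt norm, a fact that belongs to the Birman--Solomyak theory
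of double operator integrals; see \citet{kittaneh} for normal operators.
\citet{devito} and \citet{giulini} applied this principle to empirical
operators, the former also with an almost sure bound of order $\log n/\sqrt n$.
Our contribution is the observation that weights attached to the \emph{rank} of
an eigenvalue, including the hard cutoff, satisfy the required Lipschitz
inequality between the two spectra, with a constant small enough to give the
whole theorem. We prove what we need directly.

\medskip
Section~\ref{sec:def} recalls the depth and its estimator.
Section~\ref{sec:cons} states the results, and Section~\ref{sec:sum} concludes.
The complete proof of the main theorem is in Appendices~\ref{app:lem}
and~\ref{app:thm}. The other two appendices contain complements on which that
proof does not depend.

\section{Depth Induced by a Modified RKHS Norm}\label{sec:def}

\subsection{Background on covariance operators}

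Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and
norm of $\mathbb L^2=\mathbb L^2([0,1])$, and $u\otimes u$ for the operator
$g\mapsto\langle g,u\rangle u$. Let $f,f_1,f_2,\ldots$ be i.i.d.\ random
elements of $\mathbb L^2$ with $\E\|f\|^2<\infty$. As in \citet{zhao}, the
origin is placed at the mean, so that $\E f=0$. The population and sample
covariance operators are
\[
K=\E(f\otimes f)=\sum_{p\ge1}\lambda_p\,\phi_p\otimes\phi_p,\qquad
\hat K=\frac1n\sum_{i=1}^n(f_i-\bar f)\otimes(f_i-\bar f)
=\sum_{p\ge1}\hat\lambda_p\,\hat\phi_p\otimes\hat\phi_p,
\]
where $\bar f$ is the sample mean, eigenvalues are nonincreasing, and
eigenfunctions are orthonormal. All $\lambda_p$ are assumed positive. Since
$\hat K$ has finite rank, we may take $\{\hat\phi_p\}_{p\ge1}$ to be a basis of
$\mathbb L^2$.

We use two textbook facts. By Parseval's identity, the Hilbert--Schmidt norm,
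which dominates the operator norm, satisfies
\begin{equation}\label{eq:parseval}
\|T\|_{\HS}^2=\sum_{p,q}\langle u_p,Tv_q\rangle^2
\end{equation}
for any two orthonormal bases $\{u_p\}$ and $\{v_q\}$. Weyl's inequality, an
immediate consequence of the min--max formula for eigenvalues, gives
\begin{equation}\label{eq:weyl}
|\hat\lambda_p-\lambda_p|\le\varepsilon:=\|\hat K-K\|_{\HS}
\qquad\text{for all }p\ge1 .
\end{equation}

\subsection{The depth and its estimator}

Fix a real square-summable sequence $\{a_p\}$ and nonrandom thresholds
$\delta_n>0$. The cutoff is $M=\#\{p:\lambda_p\ge\delta_n\}$ in Section~4 of
\citet{zhao}, and $M=\#\{p:\hat\lambda_p\ge\delta_n\}$ in their Algorithm~I.
Our results hold for both choices.

\begin{definition}
{\bf (Modified norm and depth):} For $g\in\mathbb L^2$, let
\[
\|g\|_{\md}^2=\sum_{p=1}^\infty\frac{a_p^2}{\lambda_p}\langle g,\phi_p\rangle^2
\in[0,\infty],\qquad
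\|g\|_{\hmd}^2=\sum_{p=1}^{M\wedge n}\frac{a_p^2}{\hat\lambda_p}
\langle g,\hat\phi_p\rangle^2 .
\]
Let $F$ be the distribution function of $\|f\|_{\md}^2$, a variable with finite
mean $\sum_pa_p^2$, and set $F(\infty)=1$. The depth of $g$ and its sample
version are
\[
d_{\md}(g)=1-F(\|g\|_{\md}^2),\qquad d_{\md,n}(g)=1-F(\|g\|_{\hmd}^2).
\]
\end{definition}

\section{Asymptotic Consistency}\label{sec:cons}

Throughout, $r_n=\log n/\sqrt n$. The letters $c$ and $C$ denote positive
nonrandom constants that do not depend on $n$ or $g$ and may differ between
occurrences.

\subsection{Consistency of the estimated norm and depth}

The two numbered assumptions of the original theorem are as follows.

\begin{assumption}\label{as:eig}
For some $\beta>1$ and all $p\ge1$, we have
$cp^{-\beta}\le\lambda_p\le Cp^{-\beta}$ and
$\lambda_p-\lambda_{p+1}\ge cp^{-\beta-1}$.
\end{assumption}

\begin{assumption}\label{as:wt}
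For some $\alpha>0$ and some square-summable sequence $\{b_p\}$, we have
$|a_p|\le|b_p|\,p^{-\alpha}$ for all large $p$.
\end{assumption}

Write $\|g\|_b^2=\sum_pb_p^2\langle g,\phi_p\rangle^2/\lambda_p$. We also spell
out three standing conditions that \citet{zhao} use without listing them in
their theorem.
\begin{itemize}
\item[(S1)] $\E\|f\|^4<\infty$. Their proof (Appendix~H) starts from the bound
$\E\|\hat K-K\|_\infty^2\le C/n$, which entails this condition.
\item[(S2)] $\delta_n\to0$ and $\delta_n\ge c\,r_n^{\beta/(2\beta+1)}$. This is
the range of thresholds specified in that proof.
\item[(S3)] $F$ is continuous. Their definition equates $1-F(\|g\|_{\md}^2)$
with $\PP(\|f\|_{\md}\ge\|g\|_{\md})$, which means precisely that $F$ is
continuous at $\|g\|_{\md}^2$. We need continuity only at that point, and only
for the statements about depth.
\end{itemize}

\begin{theorem}\label{thm:main}
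Suppose Assumptions~\ref{as:eig} and~\ref{as:wt} and the standing conditions
hold, and put $\rho_n=\delta_n^{\min(1,\,2\alpha/\beta)}$. With probability
tending to one,
\begin{equation}\label{eq:main}
\big|\,\|g\|_{\hmd}^2-\|g\|_{\md}^2\big|\le C\rho_n\big(\|g\|^2+\|g\|_b^2\big)
\qquad\text{for all $g\in\mathbb L^2$ with }\|g\|_b<\infty .
\end{equation}
In particular, if $\delta_n=O(n^{-\tau})$ for some $\tau>0$, then with
probability tending to one,
\begin{equation}\label{eq:rate}
\sup_{\|g\|\le1,\ \|g\|_b\le1}\big|\,\|g\|_{\hmd}^2-\|g\|_{\md}^2\big|
\le Cn^{-\kappa},\qquad \kappa=\tau\min(1,2\alpha/\beta).
\end{equation}
Moreover, for every threshold sequence in {\rm(S2)} and every
$g\in\mathbb L^2$,
\begin{equation}\label{eq:depth}
d_{\md,n}(g)\to d_{\md}(g)
\end{equation}
in probability. In fact, almost surely, the bounds hold for all large $n$ and
\eqref{eq:depth} holds for all $g$ simultaneously.
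\end{theorem}

Equations~\eqref{eq:rate} and~\eqref{eq:depth} are the two conclusions of
Theorem~1 of \citet{zhao}. They follow from the deterministic lemma below. The
lemma is proved in Appendix~\ref{app:lem}, and the theorem in
Appendix~\ref{app:thm}.

\begin{lemma}\label{lem:key}
For an integer $M\ge1$, let $\gamma=\min_{p\le M}(\lambda_p-\lambda_{p+1})$ and
$W=\max_{p\le M}a_p^2/\lambda_p$. If $\gamma>0$ and $\varepsilon\le\gamma/2$,
then the operators
\[
A=\sum_{p\le M}\frac{a_p^2}{\lambda_p}\,\phi_p\otimes\phi_p,\qquad
\hat A=\sum_{p\le M}\frac{a_p^2}{\hat\lambda_p}\,\hat\phi_p\otimes\hat\phi_p
\]
are well defined and satisfy $\|\hat A-A\|_{\HS}\le4W\varepsilon/\gamma$.
\end{lemma}

\noindent{\bf Remark 1:} The threshold $\delta_n=c\,r_n^{\beta/(2\beta+1)}$
gives \eqref{eq:rate} for every $\kappa<\min(\beta,2\alpha)/(4\beta+2)$.
Polynomial decay of $\delta_n$ is tacit in the original theorem, whose proof
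has an additive error term $\delta_n$. Appendix~\ref{app:ex} shows that a
polynomial rate can fail without this decay, and also if only second moments
are assumed.

\medskip
\noindent{\bf Remark 2:} The original argument arrives at the bound
$C(N^{-2\alpha}+\delta_n+N^{2\beta+1}r_n)$, where $N\le M$ is the auxiliary
level. Since $M\le C\delta_n^{-1/\beta}$, this is at least $c\rho_n$ for every
$N$, so the shorter proof loses nothing. The value
$\kappa=2\alpha/(2\alpha+2\beta+1)$ named in the last line of that argument is
not part of the original statement, and Appendix~\ref{app:ex} shows that it is
too large in general.

\subsection{Sample average and Monte Carlo approximation}

In practice $F$ is replaced by an empirical distribution. Theorems~2 and~3 of
\citet{zhao} justify this step, the first under the assumption that $\|f\|_b$
is sub-Gaussian. Both follow from Theorem~\ref{thm:main}, and that assumption
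is not needed. The proof is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:mc}
Under the hypotheses of Theorem~\ref{thm:main}, fix $g\in\mathbb L^2$.
\begin{enumerate}
\item Almost surely,
$n^{-1}\sum_{j\le n}1\{\|f_j\|_{\hmd}\ge\|g\|_{\hmd}\}\to d_{\md}(g)$.
\item Suppose $f$ is Gaussian. Draw
$g_j=\sum_p\hat\lambda_p^{1/2}\xi_{jp}\hat\phi_p$, where $\{\xi_{jp}\}$ is one
array of i.i.d.\ standard normal variables independent of the data. Almost
surely, $N^{-1}\sum_{j\le N}1\{\|g_j\|_{\hmd}\ge\|g\|_{\hmd}\}\to d_{\md}(g)$
as $n,N\to\infty$.
\end{enumerate}
\end{corollary}

\section{Summary and Future Work}\label{sec:sum}

The error in the squared modified norm consists of a series tail and the
quadratic form of $\hat A-A$. Assumption~\ref{as:wt} controls the first, and an
entrywise comparison with $\hat K-K$ controls the second. We have kept the
original range of thresholds and have not determined the smallest threshold for
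which consistency holds. The relative and weighted perturbation bounds of
\citet{jirak} and \citet{bae} may allow smaller thresholds under stronger
moment conditions.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:lem}

If $K$ has a null space, complete $\{\phi_q\}$ to an orthonormal basis. The
added vectors have eigenvalue $0$, and their indices count as larger than $M$.
Let $w_p=a_p^2/\lambda_p$ and $\hat w_p=a_p^2/\hat\lambda_p$ for $p\le M$, and
let all other weights be zero. For $p\le M$ we have $\lambda_p\ge\gamma$, so
\eqref{eq:weyl} gives $\hat\lambda_p\ge\lambda_p/2>0$. Hence all weights lie in
$[0,2W]$. We claim that
\begin{equation}\label{eq:scalar}
|\hat w_p-w_q|\le\frac{4W}{\gamma}\,|\hat\lambda_p-\lambda_q|
\qquad\text{for all }p,q .
\end{equation}
If $p,q>M$, the left side is zero. If $p=q\le M$, it equals
$(\hat w_p/\lambda_p)|\hat\lambda_p-\lambda_p|$, and
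$\hat w_p/\lambda_p\le2W/\gamma$. In every other case
$|\lambda_p-\lambda_q|\ge\gamma$, so $|\hat\lambda_p-\lambda_q|\ge\gamma/2$ and
the right side is at least $2W$. This proves \eqref{eq:scalar}.

Since the four operators are self-adjoint,
\begin{align*}
\langle\hat\phi_p,(\hat A-A)\phi_q\rangle
&=(\hat w_p-w_q)\,\langle\hat\phi_p,\phi_q\rangle,\\
\langle\hat\phi_p,(\hat K-K)\phi_q\rangle
&=(\hat\lambda_p-\lambda_q)\,\langle\hat\phi_p,\phi_q\rangle .
\end{align*}
By \eqref{eq:scalar}, the first quantity is at most $4W/\gamma$ times the
second in absolute value. Square, sum over $p$ and $q$, and apply
\eqref{eq:parseval}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\noindent{\bf The covariance error.}
We have $\hat K-K=\bar Z-\bar f\otimes\bar f$, where $\bar Z$ is the average of
the independent centered operators $Z_i=f_i\otimes f_i-K$. Variances add in a
Hilbert space, so $\E\varepsilon\le(\E\|f\|^4/n)^{1/2}+\E\|f\|^2/n$. By
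Markov's inequality, the event $\mathcal E_n=\{\varepsilon\le r_n\}$ has
probability tending to one. We work on $\mathcal E_n$, with $n$ larger than a
nonrandom constant.

\medskip
\noindent{\bf The norm.}
By (S2), $\varepsilon\le C\delta_n^{2+1/\beta}\le\delta_n/2$. For either
definition of $M$, \eqref{eq:weyl} then gives $\lambda_{M+1}\le2\delta_n$ and
$\lambda_M\ge\delta_n/2$. Thus, by Assumption~\ref{as:eig} and (S2),
\[
c\,\delta_n^{-1/\beta}\le M\le C\delta_n^{-1/\beta}<n .
\]
The gap condition and the bound $|a_p|\le Cp^{-\alpha}$ from
Assumption~\ref{as:wt} now yield
\[
\frac{\varepsilon}{\gamma}\le C\varepsilon M^{\beta+1}\le C\delta_n\le\frac12,
\qquad
W\le C\max(1,M^{\beta-2\alpha})\le C\frac{\rho_n}{\delta_n}.
\]
So Lemma~\ref{lem:key} gives $\|\hat A-A\|_{\HS}\le C\rho_n$. As
$\|g\|_{\hmd}^2=\langle g,\hat Ag\rangle$, we obtain
\begin{equation}\label{eq:partial}
\Big|\,\|g\|_{\hmd}^2-\sum_{p\le M}\frac{a_p^2}{\lambda_p}
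\langle g,\phi_p\rangle^2\Big|\le C\rho_n\|g\|^2
\qquad\text{for all }g\in\mathbb L^2 .
\end{equation}
By Assumption~\ref{as:wt}, the terms of $\|g\|_{\md}^2$ with $p>M$ add up to at
most $M^{-2\alpha}\|g\|_b^2\le C\rho_n\|g\|_b^2$. This proves \eqref{eq:main},
and hence \eqref{eq:rate}.

\medskip
\noindent{\bf The depth.}
For any $g\in\mathbb L^2$, the sum in \eqref{eq:partial} is a partial sum of
the nonnegative series $\|g\|_{\md}^2$, and
$M\ge c\,\delta_n^{-1/\beta}\to\infty$. Therefore
$\|g\|_{\hmd}^2\to\|g\|_{\md}^2$ in $[0,\infty]$, in probability. Continuity of
$F$ gives \eqref{eq:depth}. Both conclusions of the original theorem are now
proved.

\medskip
\noindent{\bf The almost sure statement.}
The estimates above are deterministic on $\mathcal E_n$, so it suffices to show
that almost surely $\mathcal E_n$ occurs for all large $n$. Since
$\sum_{i\ge2}1/(i\log^2i)<\infty$, the partial sums of
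$\sum_{i\ge2}Z_i/(\sqrt i\log i)$ form a Hilbert-space-valued martingale with
bounded second moments, and so converge almost surely. Kronecker's lemma gives
$\|\bar Z\|_{\HS}=o(r_n)$. The same argument gives $\|\bar f\|=o(r_n)$, and
hence $\varepsilon=o(r_n)$ almost surely. \qed

\section{Proof of Corollary~\ref{cor:mc}}\label{app:cor}

All limits here are almost sure. In each part we exhibit i.i.d.\ variables
$X_j$ with distribution function $F$ such that the estimated squared norms
$Y_j$ satisfy $D:=N^{-1}\sum_{j\le N}|Y_j-X_j|\to0$.

In part 1, take $N=n$, $X_j=\|f_j\|_{\md}^2$ and $Y_j=\|f_j\|_{\hmd}^2$. Since
$\E\|f\|_b^2=\sum_pb_p^2<\infty$, \eqref{eq:main} and the strong law give
$D=O(\rho_n)$. In part 2, take $X_j=\sum_pa_p^2\xi_{jp}^2$. For large $n$,
$Y_j=\|g_j\|_{\hmd}^2$ is the $M$-th partial sum of this series. Since
$M\to\infty$, the strong law gives $\limsup D\le\sum_{p>m}a_p^2$ for every $m$,
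so $D\to0$.

By Appendix~\ref{app:thm}, $\hat t=\|g\|_{\hmd}^2$ tends to $t=\|g\|_{\md}^2$.
If $t<\infty$ and $\eta>0$, then once $|\hat t-t|\le\eta$ we have
\[
1\{X_j\ge t+2\eta\}-\frac{|Y_j-X_j|}{\eta}\le1\{Y_j\ge\hat t\}
\le1\{X_j\ge t-2\eta\}+\frac{|Y_j-X_j|}{\eta}.
\]
Average over $j$, apply the strong law, and let $\eta\to0$ along a sequence. By
(S3), the limit is $1-F(t)$. If $t=\infty$, the upper bound eventually holds
with any integer in place of $t$, so the limit is $0$. \qed

\section{The role of the standing conditions}\label{app:ex}

First, the bound on $\E\|\hat K-K\|_\infty^2$ used by \citet{zhao} does entail
(S1). For $n\ge2$ we have $\hat K\succeq(f_1-f_2)\otimes(f_1-f_2)/(2n)$. So if
the operator norm of $\hat K$ has a finite second moment, then
$\E\|f_1-f_2\|^4<\infty$, and Jensen's inequality gives $\E\|f\|^4<\infty$.

For the claims in Remarks~1 and~2, let $\phi_p(t)=\sqrt2\sin(\pi pt)$ and
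$f=\sum_pp^{-1}\xi_p\phi_p$, where the $\xi_p$ are independent and symmetric
with variance one. Take $a_p=p^{-2}$ and $b_p=p^{-1}$. Both assumptions hold
with $\beta=2$ and $\alpha=1$, and
\[
\|g\|_b=\|g\|,\qquad\|g\|_{\md}^2=\sum_pp^{-2}\langle g,\phi_p\rangle^2 .
\]
Let $\delta_n\le1$, use the population cutoff
$M=\lfloor\delta_n^{-1/2}\rfloor$, and call the supremum in \eqref{eq:rate}
$\Delta_n$. Set $\Delta_n=\infty$ if the estimator is undefined. This happens
for instance when $\delta_n\le n^{-2}$, because $\hat\lambda_n=0$.

\medskip
\noindent{\bf Example 1 (the threshold).}
Let the $\xi_p$ be Gaussian. Some unit vector $g$ in the span of
$\phi_1,\ldots,\phi_{M+1}$ is orthogonal to $\hat\phi_1,\ldots,\hat\phi_M$. Its
estimated norm is zero, so
\[
\Delta_n\ge(M+1)^{-2}\ge\delta_n/4=\rho_n/4 .
\]
Thus \eqref{eq:main} has the exact order in this model, and
$\delta_n=1/\log n$ admits no polynomial rate. Also, every threshold in (S2)
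gives $\Delta_n\ge cn^{-1/5}$, which rules out
$\kappa=2\alpha/(2\alpha+2\beta+1)=2/7$.

\medskip
\noindent{\bf Example 2 (second moments do not suffice).}
Let $\xi_p=\pm1$ for $p\ge2$, and let $\PP(\xi_1^2>t)=1/(t\log^2t)$ for large
$t$. Put $T=n/\log n$, and let $s$ be the average of the $n$ observed values of
$\xi_1^2$. With probability tending to one, none of these values exceeds $T$.
For large $n$, the variable $\min(\xi_1^2,T)$ has mean $1-1/\log T$ and second
moment $O(T/\log^2T)$. By Chebyshev's inequality, $s\le1-1/(2\log n)$ with
probability tending to one.

In the basis $\{\phi_p\}$, the operator
$n^{-1}\sum_if_i\otimes f_i\succeq\hat K$ has diagonal $(s,1/4,1/9,\ldots)$.
Its off-diagonal part has expected squared Hilbert--Schmidt norm at most
$(\sum_p\lambda_p)^2/n$. Hence $\hat\lambda_1\le1-1/(3\log n)$ with probability
tending to one. On that event, the choice $g=\hat\phi_1$ gives
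$\Delta_n\ge1/\hat\lambda_1-1\ge1/(3\log n)$, so no polynomial rate holds.

\end{document}
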